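# Equilibrium Selection and Neighborhood Interference Under Strong Peer Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for causal inference under network confounding assume that selection into treatment satisfies approximate neighborhood interference (ANI). When selection is a binary game of complete information, existing sufficient conditions for ANI require weak peer effects. We ask when *some* equilibrium selection mechanism satisfies ANI, and find that the answer is governed by neighborhood growth. On undirected networks with uniformly subexponential growth, a permutation-invariant mechanism satisfies ANI for peer effects of any sign and size. Under uniformly polynomial growth, interference can be made to have finite range: given the network and tie-breaking labels, each treatment depends only on payoffs within a fixed distance. This distance depends on neither the peer effect nor the number of units. Conversely, every exponential growth rate admits bounded-degree networks on which, with i.i.d. shocks and strong enough peer effects, no mechanism satisfies ANI.

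JEL codes: C31, C57, C72

Keywords: causal inference, network interference, peer effects, equilibrium selection, potential games

## 1 Introduction

People often decide whether to take up a treatment in light of what their neighbors do. Leung and Loupos (2022) allow for this in a nonparametric model of network confounding. Their leading model of selection is a binary game on the network. Their central restriction is approximate neighborhood interference (ANI), which says that a unit's treatment is unlikely to change if all distant units are removed and the game is played again. ANI delivers both their central limit theorem and their case for shallow graph neural networks.

The game typically has many equilibria, so ANI restricts payoffs and the equilibrium selection mechanism jointly. Existing verifications fix a mechanism and then require peer effects to be too weak to sustain long cascades. This leaves open what ANI itself says about payoffs. Does a researcher who assumes it thereby assume that peer effects are weak? Equivalently, for which games and networks is there any way of selecting equilibria that satisfies it?

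### 1.1 Contributions

Our first result concerns networks whose $s$-neighborhoods grow at most polynomially in $s$, uniformly over units. We construct a permutation-invariant mechanism that selects an exact Nash equilibrium for any peer effect. Given the network and i.i.d. tie-breaking labels, a unit's action depends only on payoffs within a fixed distance $L$, and the ANI coefficient decays faster than any exponential (Theorem 1). Interference of fixed radius is usually thought to exclude endogenous peer effects. For complete-information binary games on these networks, the two are compatible at every strength of interaction.

Our second result locates the boundary. Consider the networks whose $s$-neighborhoods have size at most a given multiple of $\Gamma(s)$. Mechanisms satisfying ANI exist for every multiple and every game if and only if $\Gamma$ is subexponential along a subsequence (Theorem 2).

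The counterexample behind Theorem 2 involves a few special units. Our third result shows that on sufficiently good expanders the failure is pervasive. With i.i.d. shocks and complementarities strong enough to make the mean-field model bistable, every mechanism violates ANI even on average over units (Theorem 3). It follows that random geometric graphs and Erdős–Rényi graphs of large constant mean degree fall on opposite sides of the question.

The positive results are existence statements with large constants. They do not say which equilibrium a population plays. They say that, on slowly growing networks, ANI restricts equilibrium selection and places no bound on peer effects.

### 1.2 Related Literature

Leung (2022, Proposition 2) verifies ANI for best-response dynamics when units without a dominant strategy are subcritical, and Leung and Loupos (2022, Example 4) appeal to the same argument. Leung (2019) and Leung and Moon (2019) combine subcriticality with decentralized selection. Xu (2018) imposes a contraction under incomplete information. Gamarnik et al. (2014) prove decay of dependence for the maximizer of a random potential under weak interactions. Our positive results need no condition of this kind.

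The closest work technically is in distributed computing, where equilibria can be viewed as locally checkable labelings (Hirvonen et al., 2021). Balliu et al. (2025) find local optima of potentials on any bounded-degree graph using neighborhoods of radius $\log^{O(1)}n$. We borrow their main idea, which is to improve the potential inside clusters while raising the required gain per unit from one round to the next. Our Lemma A.2 is a version of their argument that later rounds do not undo earlier ones. Their radius diverges with $n$, so their result does not give ANI. We obtain bounds free of $n$ and determine the growth rates for which this is possible. The blocks of increasing size in our counterexample resemble their lower-bound construction.

Under subexponential growth, players switch only finitely often in best-response dynamics (Tamuz and Tessler, 2015; Babichenko and Tamuz, 2016; Conley and Tamuz, 2021). This does not bound how far a cascade travels, as Example 1 shows. Hutchcroft et al. (2026) relate the efficiency of locally coordinated play to network geometry. Our clusterings use ball carving (Awerbuch and Peleg, 1990), the random-order argument of Nguyen and Onak (2008), and the exponential shifts of Miller et al. (2013).

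The next section states the model. We describe the mechanisms in §3 and give the main results in §4, and §5 concludes. Proofs are in the appendices.

A network $A$ is an undirected, unweighted graph on $\mathcal N_n=\{1,\dots,n\}$ without self-links. We write $\ell(i,j)$ for path distance, $\mathcal N(i,s)=\{j:\ell(i,j)\le s\}$, and $n(i,s)=|\mathcal N(i,s)|$. Subscripting by a set restricts a vector or network to that set. For $d\in\{0,1\}^n$, let $\bar d$ be its mean and $\bar d_i$ its mean over the neighbors of $i$, with $\bar d_i=0$ if $i$ is isolated. The norm $\|\cdot\|$ is the $\ell_1$ norm.

## 2 Setup

Unit $i$ has covariates $X_i$ and a scalar shock $\nu_i$. Treatments form a pure Nash equilibrium of the game in Example 2 of Leung and Loupos (2022):

$$D_i=\mathbf 1\{V_i+\beta\bar D_i+\nu_i>0\},\qquad i\in\mathcal N_n. \tag{1}$$

Here $\beta\ne0$ is the peer effect, and the index $V_i$ is any measurable, permutation-invariant function of $(i,X_{\mathcal N(i,1)},A_{\mathcal N(i,1)})$. Each unit also has a payoff-irrelevant label $\zeta_i$, which can be regarded as a second coordinate of its unobservable.

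**Assumption 1** (Labels). Given $(X,A)$, the labels $\zeta_i$ are i.i.d. uniform on $[0,1]$.

We maintain Assumption 1 throughout. The next assumption is used only where stated.

**Assumption 2** (Independent Shocks). The pairs $(\nu_i,\zeta_i)$ are i.i.d. and independent of $(X,A)$.

Let $\mathcal A$ be a class of networks closed under induced subnetworks. A *mechanism* on $\mathcal A$ is a sequence of measurable functions $h_n$ such that $D_i=h_n(i,X,A,\nu,\zeta)$ solves (1) for every $A\in\mathcal A$, almost every $\zeta$, and every $(X,\nu)$. It is *invariant* if permuting the units permutes its output.

Let $D_i^{(s)}$ be the action of $i$ when the mechanism is applied to the game on $\mathcal N(i,s)$ alone. Define

$$\eta(s;A)=\operatorname*{ess\,sup}_X\ \max_i\mathbf P(D_i\neq D_i^{(s)}\mid X,A),$$

and let $\bar\eta(s;A)$ be the same quantity with the maximum over $i$ replaced by the average.

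**Definition 1** (ANI). A mechanism satisfies ANI on $\mathcal A$ if $\sup_{A\in\mathcal A}\eta(s;A)\to0$ as $s\to\infty$.

This is the selection half of Assumption 2 of Leung and Loupos (2022).

For nondecreasing $\Gamma:\{1,2,\dots\}\to[2,\infty)$, let $\mathcal A(\Gamma)$ be the class of networks with $n(i,s)\le\Gamma(s)$ for all $i$ and $s$. It is closed under induced subnetworks, and its degrees are below $\Delta=\Gamma(1)$.

The game has a potential (Monderer and Shapley, 1996). Let $\chi=\operatorname{sign}(\beta)$ and $a_i=\max\{\deg(i),1\}(V_i+\nu_i)/|\beta|$. Then (1) reads $D_i=\mathbf 1\{a_i+\chi\sum_jA_{ij}D_j>0\}$, and the potential is

$$\Phi(d)=\sum_ia_id_i+\chi\sum_{i<j}A_{ij}d_id_j.$$

**Example 1** (Familiar Mechanisms). Let $A$ be a cycle, $\beta=1$, and $V_i+\nu_i=x$ for all $i$.

- If $x=-1/4$, nobody adopts in the least equilibrium. Everybody does once a single unit is given a dominant strategy to adopt.
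- If $x=-3/4$, the greatest equilibrium collapses in the same way when a single unit refuses.
- If $x=-1/2$, an arbitrarily small change in one unit's payoff moves the maximizer of $\Phi$ between no adoption and full adoption.

Thus none of these mechanisms has finite range, even in one dimension.

## 3 Selection by Renegotiation

Fix $\lambda\in(0,1/2]$. If $a_i\in(z,z+1]$ for an integer $z$, let $\tilde a_i$ be the point of $[z+\lambda,z+1-\lambda]$ nearest to $a_i$. Define $\tilde\Phi$ as $\Phi$ with $\tilde a$ in place of $a$. The number of treated neighbors is an integer, so best responses are unchanged. However, a unit that is not best responding now raises $\tilde\Phi$ by at least $\lambda$ when it switches.

Take sets $W_1,W_2,\ldots\subseteq\mathcal N_n$ and switching costs $0<\kappa_1<\kappa_2<\dots<\lambda$. Starting from $D^0=0$, the units in $W_k$ renegotiate at date $k$:

$$D^k\in\arg\max\big\{\tilde\Phi(d)-\kappa_k\|d-D^{k-1}\|:\ d_j=D_j^{k-1}\text{ for all }j\notin W_k\big\}. \tag{2}$$

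Ties are broken by minimizing $\sum_j\zeta_jd_j$, which leaves a unique choice for almost every $\zeta$. The sets $W_k$ will depend only on $(A,\zeta)$ and have connected components of bounded diameter. Each date therefore consists of separate local negotiations.

Suppose a large ball around $i$ lies in $W_k$. After date $k$, no group in the ball can gain more than $\kappa_k$ per switch, while any later switch costs strictly more. A cascade that reaches $i$ must cover the difference with gains imported from outside. We show that this forces the number of switches to grow exponentially with distance from $i$, and a slowly growing network has too few units for that. The action of $i$ is then final.

## 4 Main Results

### 4.1 Finite Range

**Theorem 1.** *Suppose $\liminf_{s\to\infty}s^{-1/4}\log\Gamma(s)=0$, as holds for any polynomial $\Gamma$. Let $\lambda\in(0,1/2]$. There are constants $L,C,c>0$, depending only on $(\Gamma,\lambda)$, such that every game (1) has an invariant mechanism on $\mathcal A(\Gamma)$ with the following properties.*

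*(a) Given $(A,\zeta)$, $D_i$ is a function of $(V_j+\nu_j)_{j\in\mathcal N(i,L)}$.*

*(b) $\eta(s;A)\le C\exp(-cs\log s)$ for all $s\ge1$ and $A\in\mathcal A(\Gamma)$.*

*(c) $\Phi(D)\ge\max_d\Phi(d)-2\lambda n$.*

The theorem restricts neither $\beta$ nor the distribution of $\nu$. By (c), the selected equilibrium comes arbitrarily close per capita to the maximal potential, although the exact maximizer has unbounded range.

The theorem applies equally to the outcome stage. If (1) determines a binary outcome and $V_i$ depends on own treatment, then potential outcomes depend only on treatments within distance $L$.

**Remark 1.** Complete information matters for (a). Under incomplete information, choice probabilities solve $\sigma_j=G(V_j+\beta\bar\sigma_j)$. Let $G$ be strictly increasing and $A$ a long line, and change one index $V_i$ near the middle. Some probability must change. If all changes stayed away from the ends, consider the two units flanking the smallest interval that contains them. One of these is not $i$. It has exactly one neighbor whose probability changed, so its own must change, a contradiction. Hence no mechanism has finite range.

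We next record the consequences for estimation. Let the exposure $T_i$ be a function of $(i,D_{\mathcal N(i,1)},A_{\mathcal N(i,1)})$, and let $Y_i=g_n(i,D,X,A,\varepsilon)$. Define $p_t(i,X,A)=\mathbf P(T_i=t\mid X,A)$ and $\mu_t(i,X,A)=\mathbf E[Y_i\mid T_i=t,X,A]$. Suppressing arguments, the doubly robust score at the true nuisance functions is

$$Z_i=\frac{\mathbf 1\{T_i=t\}(Y_i-\mu_t)}{p_t}+\mu_t-\frac{\mathbf 1\{T_i=t'\}(Y_i-\mu_{t'})}{p_{t'}}-\mu_{t'}.$$

The estimand is $\tau(t,t')=n^{-1}\sum_i\mathbf E[Z_i\mid X,A]$.

**Corollary 1.** *Let $\Gamma$ be polynomial and $A\in\mathcal A(\Gamma)$. Suppose Assumption 2 holds and treatments follow the mechanism of Theorem 1, with any $\beta\neq0$.*

*(a) The score $p_t(i,X,A)$ depends on $X$ only through $X_{\mathcal N(i,L+2)}$. It differs from the propensity score of the game on $\mathcal N(i,s)$ by $O(e^{-c's\log s})$ for some $c'>0$.*

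*(b) Condition on a sequence of $(X,A)$, and suppose that:*

- *the $\varepsilon_i$ are independent of each other and of $(\nu,\zeta)$;*
- *the $g_n$ are uniformly bounded, and $\mathbf E|Y_i-g_{n(i,s)}(i,D_{\mathcal N(i,s)},X_{\mathcal N(i,s)},A_{\mathcal N(i,s)},\varepsilon_{\mathcal N(i,s)})|$ decays exponentially in $s$, uniformly in $i$ and $n$;*
- *$p_t$, $p_{t'}$ and $\sigma_n^2=\operatorname{Var}(n^{-1/2}\sum_iZ_i)$ are bounded away from zero.*

*Then $\sigma_n^{-1}\sqrt n\,(n^{-1}\sum_iZ_i-\tau(t,t'))$ converges in distribution to a standard normal.*

Replacing the nuisance functions with estimates still requires first-stage rate conditions, which we do not study.

### 4.2 The Growth Threshold

**Theorem 2.** *(a) Suppose $\liminf_{s\to\infty}s^{-1}\log\Gamma(s)=0$, and let $\lambda\in(0,1/2]$. Every game (1) has an invariant mechanism that satisfies ANI on $\mathcal A(\Gamma)$ and property (c) of Theorem 1. The bound on $\eta$ depends only on $(\Gamma,\lambda)$.*

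*(b) For every $\epsilon>0$ there is a $C$ such that the following holds for $\Gamma(s)=Ce^{\epsilon s}$. Suppose Assumption 2 holds with any given shock distribution. Let $V_i=X_i$, with the $X_i$ i.i.d. given $A$ with support $\{-2|\beta|,-\beta/2,2|\beta|\}$. If $|\beta|$ is large enough, every mechanism on $\mathcal A(\Gamma)$ has $\sup_A\eta(s;A)\ge1/3$ for all $s$.*

If the limit inferior in (a) is positive, a multiple of $\Gamma$ dominates a function of the kind in (b). Thus mechanisms satisfying ANI exist on $\mathcal A(C\Gamma)$ for all $C\ge1$ and all games *if and only if* $\liminf s^{-1}\log\Gamma(s)=0$. Part (b) does not require the mechanism to be invariant.

### 4.3 Expanders and Random Graphs

Call $A$ *$\epsilon$-mixing* if, for every $d\in\{0,1\}^n$, at most $\epsilon n$ units have $|\bar d_i-\bar d|>\epsilon$. By Chebyshev's inequality, a regular network is $\epsilon$-mixing when the nontrivial eigenvalues of its normalized adjacency matrix are at most $2\epsilon^{3/2}$ in absolute value. This is compatible with bounded degree.

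**Theorem 3.** *Suppose Assumption 2 holds, $V_i=X_i$, and $\nu_i$ has a density $f$ with $\beta\|f\|_\infty>1$. There are $\epsilon,\theta>0$ and a bounded interval $I$ such that the following hold for all large $n$, every $\epsilon$-mixing $A$, and every mechanism.*

*(a) For some $[x,x+\epsilon]\subseteq I$, if the $X_i$ are i.i.d. uniform on this interval, then*
$$\mathbf P(|\bar D-\mathbf E\bar D|\ge4\theta)\ge1-2e^{-2n\epsilon^2}.$$

*(b) If the $X_i$ are i.i.d. uniform on $I$, then for all $s$,*
$$\bar\eta(s;A)\ge\theta-\Big(n^{-2}\sum_in(i,2s)\Big)^{1/2}.$$

The obstruction is topological. On a mixing network, the adoption rate must nearly solve the mean-field equation, whose solution curve folds back on itself when $\beta\|f\|_\infty>1$ (cf. Brock and Durlauf, 2001). The expected adoption rate is continuous in $x$, so it cannot follow the fold.

**Corollary 2.** *(a) Let $A$ link $n$ i.i.d. uniform points of the unit square that are within distance $\sqrt{\mu/(\pi n)}$, for any fixed $\mu>0$. Every game (1) has an invariant mechanism with $\sup_n\mathbf E\,\bar\eta(s;A)\to0$ as $s\to\infty$.*

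*(b) Under the conditions of Theorem 3(b), let $A$ be an Erdős–Rényi graph with link probability $\mu/n$, where $\mu$ is a large enough constant. For every mechanism and every $s$, $\bar\eta(s;A)\ge\theta/2$ with probability tending to one.*

## 5 Conclusion

On networks of subexponential growth, any binary game of the form (1) can be played so that ANI holds. Under polynomial growth, it can be played so that payoff changes travel only a bounded distance. At any exponential growth rate, strong peer effects can be incompatible with ANI however equilibria are selected. Whether ANI amounts to an assumption of weak interactions therefore depends on the network, which the researcher observes.

We do not know whether finite range is attainable for all subexponential $\Gamma$, and we do not claim that the exponent $1/4$ in Theorem 1 is sharp.

## A Supporting Lemmas

Lemmas A.1–A.3 concern the process (2) with arbitrary sets $W_k$. Components of $W_k$ are connected components of $A_{W_k}$, and diameters are measured by $\ell$.

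**Lemma A.1** (Stability). *If $d=D^k$ outside $W_k$, then*

$$\tilde\Phi(d)\le\tilde\Phi(D^k)+\kappa_k\|d-D^k\|. \tag{A.1}$$

*If $W_k=\mathcal N_n$, then $D^k$ solves (1) and $\Phi(D^k)\ge\max\Phi-2\lambda n$.*

*Proof.* The profile $d$ is feasible in (2), so (A.1) follows from the triangle inequality. Let $W_k=\mathcal N_n$. A unit not best responding could raise $\tilde\Phi$ by at least $\lambda>\kappa_k$, contradicting (A.1). The last claim follows from (A.1) and $|\tilde a_j-a_j|\le\lambda$. ∎

**Lemma A.2** (Screening). *Suppose $\mathcal N(i,r)\subseteq W_k$, degrees in $\mathcal N(i,r)$ are at most $\Delta$, and $\kappa_{k+1}-\kappa_k\ge\delta$. If $m>k$ and*

$$\big(1+\delta/(2\Delta)\big)^r>(m-k)\,n(i,r),$$

*then $D_i^k=D_i^{k+1}=\dots=D_i^m$.*

*Proof.* For $0\le t\le r$, write $B_t=\mathcal N(i,t)$. Let $\Psi_t$ be the sum of the terms of $\tilde\Phi$ that involve only units of $B_t$. Let $N_t$ count the switches by units of $B_t$ at dates $k+1,\dots,m$, with multiplicity.

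Fix $t\ge1$. Only units of $B_t\setminus B_{t-1}$ have links leaving $B_t$. Hence, if $d=d'$ outside $B_t$,

$$\big|\tilde\Phi(d)-\tilde\Phi(d')-\Psi_t(d)+\Psi_t(d')\big|\le\Delta\,\#\{j\in B_t\setminus B_{t-1}:d_j\ne d_j'\}. \tag{A.2}$$

At a date $q\in\{k+1,\dots,m\}$, the profile equal to $D^{q-1}$ on $B_t$ and to $D^q$ elsewhere is feasible in (2). So $\tilde\Phi(D^q)$ exceeds its value by at least $\kappa_q\geq\kappa_k+\delta$ times the number of date-$q$ switches in $B_t$. Applying (A.2) and summing over $q$ gives

$$\Psi_t(D^m)-\Psi_t(D^k)\ge(\kappa_k+\delta)N_t-\Delta(N_t-N_{t-1}).$$

Now apply (A.1) and (A.2) to the profile equal to $D^m$ on $B_t$ and to $D^k$ elsewhere. This gives

$$\Psi_t(D^m)-\Psi_t(D^k)\le\kappa_kN_t+\Delta(N_t-N_{t-1}).$$

Therefore $\delta N_t\le2\Delta(N_t-N_{t-1})$, and so $N_t\ge(1+\delta/(2\Delta))N_{t-1}$. Since $N_r\le(m-k)n(i,r)$, the hypothesis forces $N_0=0$. ∎

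**Lemma A.3** (Locality). *Suppose every component of $W_k$ has diameter less than the integer $b_k$, and let $T=b_1+\dots+b_K$. Then $D_i^K$ is determined by the restrictions of $A,\tilde a,\zeta,W_1,\dots,W_K$ to $\mathcal N(i,T)$.*

*Proof.* The objective in (2) and the tie-breaking criterion are additive over components of $W_k$. If $j\notin W_k$, then $D_j^k=D_j^{k-1}$. Otherwise $D_j^k$ is determined by the data and by $D^{k-1}$ on the component of $j$ and its neighbors, all of which lie in $\mathcal N(j,b_k)$. Induct on $k$. ∎

**Lemma A.4** (Covering). *Let $K\ge2$ and $r\ge1$ be integers, and set $w=2r+1$, $\rho=2Kw$, and $L=2K\rho$. Suppose $\Gamma(L)<2^K$. On $\mathcal A(\Gamma)$ there is an invariant rule that produces $W_1,\dots,W_K$ from $(A,\zeta)$ with these properties.*

*(i) Every $\mathcal N(i,r)$ is contained in some $W_k$.*

*(ii) Every component of every $W_k$ has diameter less than $2\rho$.*

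*(iii) Let $s\ge3L$ and $q=\lfloor s/L\rfloor-2$. Except with probability $\Delta^s\Gamma(2\rho)^q/q!$, the rule applied to the subnetwork on $\mathcal N(i,s)$ yields the same sets $W_k\cap\mathcal N(i,L)$.*

*Proof.* Let $U_1=\mathcal N_n$. In layer $k$, start with the pool $U=U_k$ and visit all units in increasing order of their labels. If the visited unit $j$ is not in the pool, do nothing. Otherwise take the least $t\in\{0,w,\dots,\rho-w\}$ with

$$|U\cap\mathcal N(j,t+w)|\le\tfrac32|U\cap\mathcal N(j,t)|.$$

Such a $t$ exists, since otherwise $n(j,\rho)>(3/2)^{2K}>\Gamma(L)$. Declare $U\cap\mathcal N(j,t)$ a *cluster*, *defer* the rest of $U\cap\mathcal N(j,t+w)$, and delete both sets from the pool. Call this pair of sets the *move* of $j$ in layer $k$. Let $U_{k+1}$ be the set of deferred units, and let $W_k$ be the set of units within distance $r$ of a cluster of layer $k$.

(i) Each unit of $U_k$ is clustered or deferred. The clusters of a layer are disjoint, and each is at least twice as large as the set deferred with it. A move by $j$ lies in $\mathcal N(j,\rho)$. Hence, for all $i$ and $s$,

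$$|U_{k+1}\cap\mathcal N(i,s)|\le\tfrac12|U_k\cap\mathcal N(i,s+2\rho)|.$$

Iterating gives $|U_{K+1}\cap\{i\}|\le2^{-K}\Gamma(L)<1$. So every unit belongs to a cluster in some layer.

(ii) Distinct clusters of one layer are at distance at least $2r+2$. Their $r$-neighborhoods are therefore disjoint and nonadjacent, and each lies in some $\mathcal N(j,\rho-1)$.

(iii) If some $W_k\cap\mathcal N(i,L)$ differs between the two networks, so does some move by a unit of $\mathcal N(i,L+\rho)$. Suppose the move of $j$ in layer $k$ differs and $\ell(i,j)\le s-2\rho$. That move is determined by the pool on $\mathcal N(j,\rho)$, which only moves by units of $\mathcal N(j,2\rho)$ can affect. So some $j'\in\mathcal N(j,2\rho)$ has a differing move, either in layer $k-1$, or in layer $k$ with $\zeta_{j'}<\zeta_j$.

Repeating this step yields a chain that must eventually leave $\mathcal N(i,s-2\rho)$. It has more than $(s-L-3\rho)/(2\rho)$ steps and splits into at most $K$ runs, one for each layer. Since $3\rho\le L$, some run contains $q$ units. These lie in $\mathcal N(i,s)$, have consecutive distances at most $2\rho$, and have decreasing labels. There are at most $\Delta^s\Gamma(2\rho)^q$ candidate sequences, and each has decreasing labels with probability $1/q!$. ∎

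**Lemma A.5** (Random Sets). *Let $r,R$ be positive integers, and let the $E_j$ be i.i.d. exponential with rate $\alpha$. On any network there is an invariant rule that produces a set $W$ from $(A,E)$ such that:*

*(i) whether $i\in W$ is determined by the restriction of $(A,E)$ to $\mathcal N(i,R+2)$;*

*(ii) components of $W$ have diameter at most $2R$;*

*(iii) $\mathbf P(\mathcal N(i,r)\not\subseteq W)\le(2r+2)\alpha+n(i,R+2r+2)e^{-\alpha R}$.*

*Proof.* Give $j$ the score $\min\{E_j,R\}-\ell(i,j)$ at $i$. Put $i$ in $W$ if one score exceeds all others by more than $2$. The top score is nonnegative, which gives (i) and places the winner within distance $R$ of $i$. Scores change by at most one along a link, so adjacent members of $W$ have the same winner. This gives (ii).

For (iii), it suffices that the winning margin at $i$ exceed $x=2r+2$. Only units of $J=\mathcal N(i,R+x)$ can prevent this. With probability at least $1-|J|e^{-\alpha R}$, none of their $E_j$ is truncated. Consider the untruncated scores on $J$. We have $\mathbf P(E_j>y+x)\ge e^{-\alpha x}\mathbf P(E_j>y)$ for every real $y$. Conditioning on the other scores and summing over $j\in J$, the margin exceeds $x$ with probability at least $e^{-\alpha x}\ge1-\alpha x$. ∎

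The last lemma uses infinitely many dates. Take positive integers $r_k,\Delta_k,R_k$, and set

$$\kappa_k=\lambda(1-2^{-k}),\qquad\delta_k=\lambda2^{-k-1},\qquad\alpha_k=2^{-k}/(2r_k+2).$$

Assume $e^{-\alpha_kR_k}\le2^{-k}$. Draw $W_k$ from Lemma A.5 with parameters $(r_k,R_k,\alpha_k)$, generating the exponential variables from the digits of the labels. Call $i$ *$k$-regular* if degrees in $\mathcal N(i,r_k)$ are at most $\Delta_k$ and

$$n(i,r_k)<\big(1+\delta_k/(2\Delta_k)\big)^{r_k},\qquad n(i,R_k+2r_k+2)\le2^{-k}e^{\alpha_kR_k}. \tag{A.3}$$

**Lemma A.6.** *The limit $D=\lim_kD^k$ is an invariant mechanism on all networks and has property (c) of Theorem 1. There are constants $s_K$, depending only on $(R_k)_k$, such that*

$$\mathbf P(D_i\ne D_i^{(s)}\mid X,A)\le2^{3-K}$$

*whenever $s\ge s_K$ and $i$ is $k$-regular for all $k\ge K$.*

*Proof.* Each change of profile raises $\tilde\Phi$ by at least $\kappa_1$, so $D^k$ is eventually constant. By Lemma A.5, $\mathbf P(W_k\ne\mathcal N_n)\le n(n+1)2^{-k}$. Thus $W_k=\mathcal N_n$ for all large $k$ almost surely, and Lemma A.1 gives the first claim.

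If $i$ is $k$-regular, Lemma A.5 and Lemma A.2 with $m=k+1$ give $\mathbf P(D_i^{k+1}\ne D_i^k\mid X,A)\le2^{1-k}$. Summing over $k\geq K$, we find that $D_i\ne D_i^K$ with probability at most $2^{2-K}$. The same holds in the game on $\mathcal N(i,s)$, because regularity passes to induced subnetworks.

Let $s_K=\sum_{k\le K}(2R_k+1)+\max_{k\le K}R_k+2$. For $s\ge s_K$, Lemmas A.3 and A.5 show that $D_i^K$ is the same in both games. ∎

## B Proofs

**Proof of Theorem 1.** Let $M=\lceil8\Delta/\lambda\rceil$. By hypothesis there is an $s_0$ such that $K=\lceil\log_2\Gamma(s_0)\rceil+1$ satisfies $12MK^4\le s_0$. Set $r=MK^2$. The constant $L$ of Lemma A.4 is $4K^2(2r+1)\le s_0$, so $\Gamma(L)<2^K$.

Take $W_1,\dots,W_K$ from that lemma, and let $W_{K+1}=\mathcal N_n$. Let $\delta=\lambda/(K+2)$ and $\kappa_k=k\delta$ for $k\le K+1$. The mechanism is $D=D^K$, which is invariant.

We have $r\delta/(2\Delta)\ge2K$, and $1+x\ge2^x$ on $[0,1]$. Hence

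$$\big(1+\delta/(2\Delta)\big)^r\ge4^K>K\,\Gamma(r).$$

Every $\mathcal N(i,r)$ lies in some $W_k$ with $k\le K$, so Lemma A.2 gives $D^{K+1}=D^K$. By Lemma A.1 at date $K+1$, $D$ is an equilibrium and (c) holds.

Lemma A.3 with $b_k=2\rho$ gives (a), because the sets $W_k$ depend only on $(A,\zeta)$.

For (b), let $s\ge3L$. The values $\tilde a_j$ on $\mathcal N(i,L)$ are the same in the full game and in the game on $\mathcal N(i,s)$. By Lemma A.3, $D_i\neq D_i^{(s)}$ therefore requires the exceptional event of Lemma A.4(iii). Stirling's formula bounds its probability by $Ce^{-cs\log s}$. Enlarging $C$ covers $s<3L$. ∎

**Proof of Corollary 1.** (a) The first claim follows from Theorem 1(a) and Assumption 2. For $j\in\mathcal N(i,1)$, the $(s-1)$-neighborhood of $j$ is the same in the full game and in the game on $\mathcal N(i,s)$. In each game, the action of $j$ equals $D_j^{(s-1)}$ except with the probability in Theorem 1(b). A union bound over $j$ gives the second claim.

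(b) Let $s=\lceil B\log n\rceil$. Define $\tilde Z_i$ from $Z_i$ by replacing $Y_i$ with its $s$-neighborhood counterpart and then every $D_j$ with $D_j^{(s)}$. Both variables are uniformly bounded. For $B$ large, Theorem 1(b) and the decay of outcome interference give $\mathbf E|Z_i-\tilde Z_i|=O(n^{-4})$. Hence $n^{-1/2}\sum_i(Z_i-\tilde Z_i)\to0$ in mean square.

Each $\tilde Z_i$ depends only on unobservables in $\mathcal N(i,2s)$. The array thus has a dependency graph with neighborhoods of size at most $m=\Gamma(4s)$, which is polylogarithmic in $n$. For $n$ uniformly bounded variables with such a graph, whose sum has variance of order at least $n$, the standardized sum is within Wasserstein distance $O(m^2/\sqrt n)$ of the standard normal (Ross, 2011, §3.2). ∎

**Proof of Theorem 2.** (a) Let $\Delta_k=\lceil\Delta\rceil$. By the growth condition, we can choose $r_k$ and then $R_k$ so that (A.3) holds with $\Gamma(\cdot)$ in place of $n(i,\cdot)$. Every unit is then $k$-regular for every $k$, and Lemma A.6 applies.

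(b) *The network.* Choose an odd $m\ge3$ with $(\log4)/m<\epsilon$, and let $H$ be a multiple of $m$. Take a rooted tree of depth $H$ in which a vertex at depth $t<H$ has four children if $m$ divides $t$, and one child otherwise.

Replace each vertex at depth $t$ with a block of $z_t=m+y_t$ units, where $y_t\in\{0,\dots,m-1\}$ solves $2y_t+1\equiv t\pmod m$. Link two units exactly when their blocks are adjacent in the tree. If $m$ does not divide $t$, then $z_{t+1}=z_{t-1}+1$. If it does, then $z_{t+1}=m$ and $z_{t-1}=2m-1$.

Degrees are below $6m$. A vertex has at most $(s+1)4^{s/m+1}$ descendants within $s$ generations, so

$$n(i,s)\le8m(s+1)^24^{s/m}\le Ce^{\epsilon s}$$

for a constant $C$ free of $H$.

*The covariates.* Fix $\omega\in\{0,1\}$. The *target* at depth $t$ is $\omega$ if $\beta>0$, and $\omega+t$ modulo $2$ if $\beta<0$. Let $X^\omega$ equal $-\beta/2$ at all depths below $H$. At depth $H$, let it equal $2|\beta|$ if the target is $1$ and $-2|\beta|$ otherwise.

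Call a unit *ordinary* if $|\nu_i|<|\beta|/(12m)$. In any equilibrium, an ordinary unit at depth $H$ plays its target. Any other ordinary unit follows a strict majority of its neighbors if $\beta>0$ and opposes it if $\beta<0$.

Call a block *reliable* if all its units are ordinary and one of the following holds: it is a leaf, its only child is reliable, or at least three of its four children are reliable. Since $z_{t+1}>z_{t-1}$ in the second case and $3m>m+(2m-1)$ in the third, the reliable children contain a strict majority of each member's neighbors. By induction from the leaves, a reliable block plays its target in every equilibrium.

*The probabilities.* Take $|\beta|$ so large that $p=2m^2\,\mathbf P(|\nu_i|\ge|\beta|/(12m))\le1/36$. Let $q_t$ be the probability that a block at depth $t$ is unreliable, so $q_H\le p$. If $m$ divides $t<H$ and $q_{t+m}\le p$, then $q_{t+1}\le2p$. The four subtrees are independent, so

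$$q_t\le p/m+6(2p)^2\le p.$$

Hence $q_0\le1/36$, and a unit $i$ of the root block has $\mathbf P(D_i=\omega\mid X^\omega,A)\ge35/36$ under any mechanism.

For $s<H$, the law of $D_i^{(s)}$ is the same under $X^0$ and $X^1$. So $\mathbf P(D_i\ne D_i^{(s)}\mid X^\omega,A)\ge17/36$ for some $\omega$. Both configurations have positive probability, and $H$ is arbitrary. ∎

**Proof of Theorem 3.** Let $G(u)=\mathbf P(\nu_i>-u)$ and $\psi(u)=u-\beta G(u)$. Since $\beta f>1$ on a set of positive measure, there are $u_1<u_2$ with $\psi(u_1)-\psi(u_2)=4\gamma>0$. Put $I=[u_1-\beta,u_2+1]$.

Let $\mathbf P_x$ denote the law under which the $X_i$ are i.i.d. uniform on $[x,x+\epsilon]$, and let $U=x+\beta\bar D$. Let $\hat G$ be the empirical analog of $G$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), the event $\mathcal E=\{\sup|\hat G-G|\le\epsilon\}$ has probability at least $1-2e^{-2n\epsilon^2}$.

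By mixing, all but $\epsilon n$ units have $|X_i+\beta\bar D_i-U|\le(1+\beta)\epsilon$. On $\mathcal E$, every equilibrium therefore satisfies

$$G\big(U-(1+\beta)\epsilon\big)-2\epsilon\le\bar D\le G\big(U+(1+\beta)\epsilon\big)+2\epsilon.$$

Since $G$ is uniformly continuous, we can fix $\epsilon\le1$ so small that

$$|\psi(U)-x|=\beta|\bar D-G(U)|\le\gamma\quad\text{on }\mathcal E. \tag{B.1}$$

(a) The law $\mathbf P_x$ is continuous in $x$ in total variation. So $u(x)=\mathbf E_xU$ is continuous for any mechanism, and $x\le u(x)\le x+\beta$. By the intermediate value theorem, there are $u_1-\beta\le x_1<x_2\le u_2$ with $u(x_1)=u_1$ and $u(x_2)=u_2$.

Because $x_1<x_2$ while $\psi(u_1)=\psi(u_2)+4\gamma$, some $b\in\{1,2\}$ has $|\psi(u_b)-x_b|\ge2\gamma$. Under $\mathbf P_{x_b}$, (B.1) then gives $|\psi(U)-\psi(u_b)|\ge\gamma$ on $\mathcal E$. By continuity of $\psi$, this implies $|U-u_b|\ge4\beta\theta$ for a constant $\theta>0$ depending only on $(\beta,f)$. Since $U-u_b=\beta(\bar D-\mathbf E_{x_b}\bar D)$, part (a) follows.

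(b) Work under $\mathbf P_{x_b}$, and let $S=n^{-1}\sum_iD_i^{(s)}$. Terms of $S$ at distance more than $2s$ are independent, so $\operatorname{Var}S\le n^{-2}\sum_in(i,2s)$. The covariate law is absolutely continuous with respect to the uniform law on $I^n$, so $\mathbf E|\bar D-S|\le\bar\eta(s;A)$. For large $n$, part (a) gives

$$2\theta\le\mathbf E|\bar D-\mathbf E\bar D|\le2\bar\eta(s;A)+\sqrt{\operatorname{Var}S},$$

which proves (b). ∎

**Proof of Corollary 2.** (a) The set $\mathcal N(i,t)$ lies in a disc of radius $t\sqrt{\mu/(\pi n)}$, so $\mathbf E\,n(i,t)\le1+\mu t^2$. The expected number of units in this disc with degree above an integer $m$ is at most $(1+\mu t^2)\mu^m/m!$.

Take $\Delta_k=\lceil\sqrt{r_k}\rceil$. For fixed $k$, the quantity $(1+\delta_k/(2\Delta_k))^{r_k}$ grows faster than any power of $r_k$. By Markov's inequality, we can choose $r_k$ and then $R_k$, independently of $n$, so that each unit is $k$-regular with probability at least $1-2^{-k}$. Lemma A.6 gives $\mathbf E\,\bar\eta(s;A)\le2^{3-K}+2^{1-K}$ for $s\ge s_K$.

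(b) Let $e(S,T)=\sum_{i\in S,j\in T}A_{ij}$ and $\xi=\epsilon^2/5$. Each $e(S,T)$ is a sum of independent variables in $[0,2]$, with variance at most $2\mu n$ and mean within $\mu$ of $\mu|S||T|/n$. For large $\mu$, Bernstein's inequality and a union bound over the $4^n$ pairs give, with probability tending to one,

$$\big|e(S,T)-\mu|S||T|/n\big|\le\xi\mu n\quad\text{for all }S,T.$$

Given $d$, let $T=\{j:d_j=1\}$ and $S=\{i:\bar d_i>\bar d+\epsilon\}$. Then $e(S,T)\ge(\bar d+\epsilon)e(S,\mathcal N_n)$, which yields $\epsilon|S|\le3\xi n$. In the same way, the set $S'$ of units with $\bar d_i<\bar d-\epsilon$ satisfies $\epsilon|S'|\le2\xi n$. So $A$ is $\epsilon$-mixing.

Finally, $\mathbf E\,n(i,2s)\le\sum_{t\le2s}\mu^t$, so the subtracted term in Theorem 3(b) tends to zero in probability. ∎
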